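# Estimating Dynamic Sequential Plans at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the value of a dynamic sequential plan can be estimated from observational data, in any causal diagram with hidden confounders, when the observed density is positive and sufficiently smooth. For every plan that meets Tian's identification criterion, the minimax error equals, up to constants, a modulus that involves neither the hidden mechanisms nor the identifying formula. For generic linear plans the error is $n^{-s/(2s+d)}$, where $s$ is the smoothness and the integer $d$ is computed by maximum flow. For analytic deterministic plans we also prove Tian's conjecture that the criterion is necessary.

## 1 Introduction

The subject of this paper is the amount of nonexperimental data needed to evaluate a sequential plan, when the causal assumptions are given by a diagram with hidden variables.

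Consider a patient who receives doses $X_1,\ldots,X_K$ of an anticoagulant. Laboratory values $Z$ are recorded between doses and an outcome $Y$ at the end, and unrecorded traits may affect any of these. A dynamic plan sets each dose by a rule that reads earlier measurements. We want the mean outcome under the plan, and we have the records of $n$ patients who were treated in some other way.

Tian (2008) reduced the identification of such plans to that of causal effects, and conjectured that the resulting sufficient criterion is necessary. Identification, however, concerns unlimited data. When doses are continuous, no recorded patient has followed a given deterministic rule exactly, and the identifying formula evaluates a density on a set of measure zero. Two identifiable plans in the same diagram can then require very different sample sizes. To our knowledge, the rates have been known only for particular diagrams.

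We find them for all diagrams, provided the observed density has enough derivatives (Assumption 2).

- For every plan that meets Tian's criterion, whether deterministic or random, we determine the minimax error up to constants that do not depend on the plan (Theorem 1). It follows that confounded data are as informative about such a plan as a uniformly randomized trial, up to a constant factor in the error.
- For analytic deterministic plans of constant rank, the error is $n^{-s/(2s+d)}$ for an explicit integer $d$ (Theorem 2). For generic linear rules, $d$ is read from the graph, which gives a complete graphical criterion for estimation at the rate $n^{-1/2}$ (Corollary 2).
- An analytic deterministic plan that fails Tian's criterion is not identifiable (Theorem 3).

The main obstacle is that the densities compatible with a diagram obey nonlinear equality and inequality constraints. An optimal estimator has to exploit the equalities, and a lower bound has to respect both kinds. We handle the two tasks with one system of coordinates, indexed by the connected sets of the confounding structure.

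Section 2 reviews earlier work and fixes notation, and Section 3 states the problem. Section 4 treats general plans and Section 5 deterministic ones. Section 6 discusses examples and limitations, and Section 7 concludes.

## 2 Previous Work and Notation

Shpitser and Sherman (2018) proved Tian's criterion complete for unrestricted classes of plans, where a counterexample may choose the decision rules. Correa and Bareinboim (2020) give related results for soft interventions. In our Theorem 3 the rules are given in advance. Estimators for general identifiable effects of discrete treatments are developed in [Jung et al., 2021, Bhattacharya et al., 2022].

A single continuous treatment with observed confounders is studied in [Kennedy et al., 2017, Kallus and Zhou, 2018, Bonvini and Kennedy, 2022]. For deterministic plans with $K$ stages and two derivatives, Kallus and Uehara (2020) obtain mean squared error $n^{-4/(K+4)}$. They improve this to $n^{-4/5}$ in Markov decision processes and conjecture that the latter rate is optimal. Chen and Gao (2025) show that the integral of one unconstrained smooth function over a submanifold of codimension $d$ has minimax rate $n^{-s/(2s+d)}$. These last two papers are the closest to ours. Neither treats general diagrams with hidden variables.

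We borrow several ideas. Describing a minimax rate by a modulus of continuity follows [Donoho and Liu, 1991], and our estimator uses the standard one-step correction [Bickel et al., 1993]. Our coordinates are continuous analogues of those in [Evans and Richardson, 2019], and perturbing a hidden-variable model around the uniform distribution follows [Evans, 2018]. Placing random signs on a spanning tree adapts the parity models of [Shpitser and Pearl, 2006].

Let $G$ be a DAG over observed variables $V$ and hidden variables $U$. The hidden variables are independent roots with arbitrary distributions and any number of children. Each observed variable takes values in $[0,1]$. A *model* specifies the law of $U$ and a density $p_i(v_i\mid pa_i,u_i)$ for each $V_i$ given its observed and hidden parents. These densities are measurable, continuous in $(v_i,pa_i)$, and bounded above and away from zero. Some such continuity is needed for deterministic interventions to be identifiable [Gill and Robins, 2001].

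Two observed variables are *linked* if they share a hidden parent. A nonempty set $B\subseteq V$ is *connected* if the links inside $B$ connect it. The *c-components* of $S\subseteq V$ are its maximal connected subsets. A *sink* of $S$ is a member with no child in $S$. We write $S^+$ for $S$ together with its observed parents.

All functions are regarded as functions on $[0,1]^V$, and $I_J$ denotes integration over the coordinates in $J$. As in [Tian and Pearl, 2003], put

$$Q[S]=E_U\prod_{i\in S}p_i(v_i\mid pa_i,U_i).$$

This is a positive continuous function of $v_{S^+}$, and $Q[V]$ is the observed density $p$. Fix a topological order. Then

$$Q[S]=\prod_{B\text{ a c-component of }S}Q[B],\tag{1}$$

$$I_JQ[S]=Q[S\setminus J]\quad\text{if }J\subseteq S\text{ has no children in }S\setminus J,\tag{2}$$

$$Q[B]=\prod_{i\in B}\frac{I_{S_{>i}}Q[S]}{I_{S_{\ge i}}Q[S]}\quad\text{if }B\text{ is a c-component of }S.\tag{3}$$

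Eq. (1) follows from the independence of the hidden variables, and (2) by integrating in reverse order. By these two, the $i$th factor in (3) equals $Q[B_{\le i}]/Q[B_{<i}]$, so the product telescopes.

For a connected set $D$, the identification algorithm starts from the c-component $F$ of $V$ that contains $D$. It restricts $F$ to the ancestors of $D$ within $F$, passes to the c-component that contains $D$, and repeats until nothing changes. Call the result $F(D)$. It is connected, and each member of $F(D)\setminus D$ has a child in $F(D)$. The quantity $Q[S]$ is identifiable if and only if $F(D)=D$ for every c-component $D$ of $S$ [Huang and Valtorta, 2006, Shpitser and Pearl, 2006].

## 3 Problem Formulation

Partition $V$ into actions $X$, covariates $Z$ and an outcome $Y$. A *plan* $\sigma$ draws each $X_i$ from a known Markov kernel given a set $C_i\subseteq X\cup Z$. The kernel is arbitrary and may be deterministic. The manipulated graph $G_\sigma$, in which $C_i$ replaces the parents of $X_i$, is assumed acyclic. The *value* of the plan is

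$$\theta=E[f(Y);\sigma],$$

where $f$ is a fixed bounded measurable function that is not almost everywhere constant.

Let $W$ consist of $Y$ and the covariates that are ancestors of $Y$ in $G_\sigma$. Let $\nu$ be the law of $V$ when $Y$ and the covariates are independent and uniform and the actions follow the plan. Thus $\nu$ is a known probability measure. Integrating out the non-ancestors of $Y$ gives the reduction in [Tian, 2008, Eq. (15)]:

$$\theta=\int f(y)\,Q[W]\,d\nu .\tag{4}$$

**Assumption 1** (Tian's criterion) *$F(D)=D$ for every c-component $D$ of $W$.*

For $s>0$ let $r=\lceil s\rceil-1$. The Hölder norm $\|\varphi\|_{C^s}$ is the maximum of the uniform norms of the derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of Lebesgue measure. Fix $L>1$, and let $\mathcal M$ be the set of models with

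$$\|p\|_{C^s}\le L,\qquad p\ge 1/L .$$

**Definition 1** [*Minimax Error*] *Given $n$ independent observations from $p$, the minimax error of the plan is*

$$R_n(\sigma)=\inf_{\hat\theta}\ \sup_{\mathcal M}\ E|\hat\theta-\theta| .$$

Let $k$ be the largest value of $|T^+|$ over the c-components $T$ of $V$. For example, $k=3$ in a Markov decision process of any length with scalar states and actions.

**Assumption 2** *Either (a) $s\ge k^2$, or (b) $s>k/2$ and every c-component of $V$ with more than one member has a hidden parent common to all its members.*

## 4 Estimation of Sequential Plans

In this section $c$, $C$ and the constants in $O(\cdot)$ depend only on $G$, $s$, $L$ and $f$.

For a connected set $B$, let $\mathcal E(B)$ be the space of $C^s$ functions $\varphi$ of $v_{B^+}$ such that $I_j\varphi=0$ for every sink $j$ of $B$. The operator

$$\Pi_B=\prod_{j\text{ a sink of }B}(1-I_j)$$

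projects the $C^s$ functions of $v_{B^+}$ onto $\mathcal E(B)$. It is bounded in the uniform, $C^s$ and $L^2$ norms. A *packing in $S$* is a family, possibly empty, of pairwise disjoint connected subsets of $S$.

**Definition 2** [*Modulus of a Plan*] *For $0<t\le1$, let*

$$\omega_\sigma(t)=\sup\left|\int f(y)\,\varphi_1\cdots\varphi_m\,d\nu\right|,$$

*where the supremum is over nonempty packings $B_1,\ldots,B_m$ in $W$, listed in any order, and over $\varphi_j\in\mathcal E(B_j)$ with $\|\varphi_j\|_{C^s}\le1$ for all $j$ and $\|\varphi_1\|_2\le t$.*

By rescaling, arbitrary $\varphi_j\in\mathcal E(B_j)$ satisfy

$$\left|\int f\varphi_1\cdots\varphi_m\,d\nu\right|\le\omega_\sigma(t)\left(\|\varphi_1\|_{C^s}+\frac{\|\varphi_1\|_2}{t}\right)\prod_{j\ge2}\|\varphi_j\|_{C^s}.\tag{5}$$

Since $f$ is not constant, there is an infinitely differentiable $\alpha_Y(y)$ with $\int\alpha_Y=0$ and $\int f\alpha_Y\ne0$. Taking $B_1=\{Y\}$ and a multiple of $\alpha_Y$ gives

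$$\omega_\sigma(t)\ge ct.\tag{6}$$

The first lemma shows that the hidden variables can produce any small elements of the spaces $\mathcal E(B)$ simultaneously.

**Lemma 1** *Under Assumption 2 there is $\eta\in(0,1]$ with the following property. For each connected $B$, choose $\varphi_B\in\mathcal E(B)$ with $\|\varphi_B\|_{C^s}\le\eta$. Then some model in $\mathcal M$ satisfies*

$$Q[S]=\sum_{\mathcal P\text{ a packing in }S}\ \prod_{B\in\mathcal P}\varphi_B\qquad\text{for all }S\subseteq V.\tag{7}$$

*Proof:* *Step 1: splitting $\varphi_B$ among the members of $B$.* Let $b=|B|$. An *atom* is a product $\prod_{i\in B}a_i$, where each $a_i$ is a real continuous function of $(v_i,pa_i)$ with $|a_i|\le1$ and $I_ia_i=0$. We claim that

$$\varphi_B=\sum_{\ell}c_{B\ell}\prod_{i\in B}a_{B\ell i}$$

for countably many atoms and coefficients $c_{B\ell}\ge0$ with $\sum_\ell c_{B\ell}\le C\eta$. In case (a) we also claim that $\sum_\ell c_{B\ell}^{1/b}\le C\eta^{1/b}$.

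A Hölder function on a cube extends to the whole space with comparable norm [Stein, 1970, Chapter VI]. After applying a cutoff, we may take the extension of $\varphi_B$ to have period 3 in each variable of $B^+$. For every $s'<s$, its Fourier coefficients satisfy $\sum_\xi|\hat\varphi(\xi)|^2(1+|\xi|)^{2s'}\le C_{s'}\eta^2$. For $0<q\le1$, Hölder's inequality gives

$$\sum_\xi|\hat\varphi(\xi)|^q\le (C_{s'}\eta^2)^{q/2}\Big(\sum_\xi(1+|\xi|)^{-2s'q/(2-q)}\Big)^{1-q/2}.$$

Since $|B^+|\le k$, the last sum converges for a suitable $s'$ whenever $s>k(1/q-1/2)$. This holds for $q=1$ in both cases, and for $q=1/b$ in case (a).

Apply $\Pi_B$ to the Fourier series term by term. The sum is unchanged, and each term becomes $\hat\varphi(\xi)\prod_{j\in B^+}\alpha_j(v_j)$, where $|\alpha_j|\le2$ and $\int\alpha_j=0$ for the sinks. Distribute these factors as follows.

- If $j$ is a sink of $B$, give $\alpha_j$ to $j$.
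- If $j\in B^+\setminus B$, give $\alpha_j$ to a child of $j$ in $B$.
- Otherwise give $e^{2\pi\mathrm iv_j}$ to $j$, and $\alpha_je^{-2\pi\mathrm iv_j}$ to a child of $j$ in $B$.

Each $i\in B$ now holds a bounded function of $(v_i,pa_i)$ whose integral over $v_i$ is zero. Split these functions into real and imaginary parts, expand, and take the real part of the series. Each Fourier term yields at most $2^b$ atoms, with coefficients at most $C|\hat\varphi(\xi)|$. Signs are absorbed in the atoms. This proves the claims.

*Step 2: the model.* For each $B$, choose a spanning tree of links. For each term $\ell$ and tree edge $e$, create an independent fair sign, and make it a coordinate of a hidden parent of both ends of $e$. For $i\in B$, let $\epsilon_{B\ell i}$ be the product of these signs over the tree edges at $i$. An empty product is 1.

Next define weights $w_{B\ell}$. In case (a), or when $b=1$, let $w_{B\ell}=c_{B\ell}^{1/b}$. Otherwise let $c_B=\sum_\ell c_{B\ell}$, and omit $B$ if $c_B=0$. Give the common hidden parent an independent coordinate $\tau_B$ with $P(\tau_B=\ell)=c_{B\ell}/c_B$, and let $w_{B\ell}=c_B^{1/b}\,1[\tau_B=\ell]$. In all cases $E\,w_{B\ell}^b=c_{B\ell}$ and $\sum_\ell w_{B\ell}\le C\eta^{1/b}$. Set

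$$p_i=1+\sum_{B\ni i}\sum_\ell w_{B\ell}\,\epsilon_{B\ell i}\,a_{B\ell i}.$$

For small $\eta$ this is a continuous conditional density with values in $[1/2,3/2]$, and it uses only the parents of $V_i$.

Expand $\prod_{i\in S}p_i$. In each term, every $i\in S$ selects either the constant 1 or a pair $(B,\ell)$. Let $A\subseteq B$ be the set that selects a given pair. Then $\prod_{i\in A}\epsilon_{B\ell i}$ is the product of the signs on the tree edges with exactly one end in $A$. It equals 1 if $A=\emptyset$ or $A=B$, and has mean zero otherwise.

The terms that survive the expectation therefore consist of a packing in $S$ and one index $\ell$ for each of its members. Summing over these indices gives (7). Finally $\|p-1\|_{C^s}\le C\eta$, so the model lies in $\mathcal M$ when $\eta$ is small. □

The second lemma expresses $Q[W]$ in the same coordinates, for every model. For a c-component $T$ of $V$, let $p_T$ be the marginal density of $V_{T^+}$. It belongs to the set $\mathcal H_T$ of functions $q$ of $v_{T^+}$ with $\|q\|_{C^s}\le L$ and $q\ge1/L$. When $B$ is connected, $T$ will denote the c-component of $V$ that contains it.

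**Lemma 2** *Under Assumption 1 there are a family $\mathcal B$ of connected subsets of $W$, integers $c_{\mathcal P}$, and maps $\Psi_B:\mathcal H_T\to\mathcal E(B)$, all depending only on $G$ and $W$, such that every model in $\mathcal M$ satisfies*

$$Q[W]=\sum_{\text{packings }\mathcal P\subseteq\mathcal B}c_{\mathcal P}\prod_{B\in\mathcal P}\Psi_B(p_T).\tag{8}$$

*For each $\tilde q\in\mathcal H_T$ there is a linear operator $\Psi_B'(\tilde q)$ on $L^2([0,1]^{T^+})$, of norm at most $C$, such that for all $q\in\mathcal H_T$,*

$$\|\Psi_B(q)\|_{C^s}\le C,\qquad\|\Psi_B(q)-\Psi_B(\tilde q)\|_\infty\le C\|q-\tilde q\|_\infty,\tag{9}$$

$$\|\Psi_B(q)-\Psi_B(\tilde q)-\Psi_B'(\tilde q)(q-\tilde q)\|_\infty\le C\|q-\tilde q\|_\infty^2.\tag{10}$$

*Proof:* A *formula* is an expression built from one function of $v_{T^+}$ by integrations, products and ratios. Call a connected set $B$ *computable* if some formula $\Phi_B$ gives $Q[B]=\Phi_B(p_T)$ in every model.

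The set $T$ is computable. Indeed, in (3) with $S=V$, the $i$th factor is the conditional density of $V_i$ given its predecessors. It equals $Q[T_{\le i}]/Q[T_{<i}]$, so it involves only the predecessors in $T^+$ and can be computed from $p_T$.

If $B$ is computable and $J\subseteq B$ has no children in $B\setminus J$, then the c-components of $B\setminus J$ are computable, by (2) and (3). Hence every $F(D)$ is computable, and so is every c-component of $W$. Let $\mathcal B$ be the family of computable subsets of $W$.

For $B\in\mathcal B$, expanding $\Pi_B$ and using (2) gives

$$Q[B]=\Pi_BQ[B]-\sum_{J}(-1)^{|J|}Q[B\setminus J],$$

where $J$ ranges over the nonempty sets of sinks of $B$. Factor each $Q[B\setminus J]$ by (1) and use induction on $|B|$. This writes $Q[B]$, and then $Q[W]$, as an integer combination of products $\prod_{B'\in\mathcal P}\Pi_{B'}Q[B']$ over packings $\mathcal P\subseteq\mathcal B$. Define

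$$\Psi_B(q)=\Pi_B\,I_{T^+\setminus B^+}\,\Phi_B(q).$$

Since $Q[B]$ depends only on $v_{B^+}$, we have $\Psi_B(p_T)=\Pi_BQ[B]$, which proves (8). The two outer operators ensure that $\Psi_B(q)\in\mathcal E(B)$ even when $q$ does not come from a model.

The bounds follow by induction on the formula. On $\mathcal H_T$, every subexpression of $\Phi_B$ lies between two positive constants and has bounded $C^s$ norm. On such functions, products and ratios are Lipschitz and have quadratic Taylor remainders in the uniform norm. The product and quotient rules express the derivative as a sum of compositions of integrations and multiplications by bounded functions, all of which are bounded on $L^2$. The two outer linear operators preserve (9), (10) and the $L^2$ bound. □

We can now determine the minimax error.

**Theorem 1** *Under Assumptions 1 and 2, for all $n\ge2$,*

$$c\,\omega_\sigma(n^{-1/2})\le R_n(\sigma)\le C\,\omega_\sigma(n^{-1/2}).$$

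*The constants do not depend on the plan. For the upper bound, Assumption 2 can be replaced by $s>k/2$.*

*Proof:* Write $t=n^{-1/2}$ and $\omega=\omega_\sigma(t)$.

*Lower bound.* Take a packing and functions as in Definition 2, and let $\lambda=\int f\varphi_1\cdots\varphi_m\,d\nu$. For $a\in\{-1,1\}^m$, apply Lemma 1 with $a_j\eta\varphi_j$ on $B_j$ and zero on every other connected set. The resulting model has

$$Q[V]=Q[W]=p_a:=\prod_j(1+a_j\eta\varphi_j).$$

By (4), its value $\theta_a$ satisfies $2^{-m}\sum_a a_1\cdots a_m\theta_a=\eta^m\lambda$. Hence some $a$ and $a'$ that differ only in the first coordinate have $|\theta_a-\theta_{a'}|\ge2\eta^m|\lambda|$. On the other hand,

$$n\,\mathrm{KL}(p_a,p_{a'})\le nL\|p_a-p_{a'}\|_2^2\le Cn\|\varphi_1\|_2^2\le C.$$

Le Cam's two-point bound states that if two values differ by $\delta$ and the sample laws have divergence at most $\kappa$, then every estimator has expected error at least $\delta e^{-\kappa}/8$ under one of them [Tsybakov, 2009, Theorem 2.2]. Thus $R_n\ge c|\lambda|$, and taking the supremum gives $R_n\ge c\omega$.

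*Upper bound.* Split the sample into two halves. From the first we construct pilot estimates $\tilde p_T\in\mathcal H_T$ such that

$$E\Delta^2\le Ct,\qquad\text{where }\Delta=\max_T\|\tilde p_T-p_T\|_\infty.\tag{11}$$

To do so, take the empirical projection onto piecewise polynomials of degree less than $s$, on cubes of side $h\asymp n^{-1/(2s+k)}$. Its bias is uniformly $O(h^s)$. By Bernstein's inequality and a union bound over the cubes, its uniform stochastic error has mean square $O(\log n/(nh^k))$. Since $s>k/2$, the total mean square is $O(t)$.

Now move to the nearest point of a finite $t^{1/2}$-net of $\mathcal H_T$ in the uniform norm. This preserves (11). The pilot then takes finitely many values, so all the choices below are measurable.

Condition on the pilot. Let $\tilde\varphi_B=\Psi_B(\tilde p_T)$ and $\delta_B=\Psi_B(p_T)-\tilde\varphi_B$. Both belong to $\mathcal E(B)$ and have $C^s$ norm at most $C$, and $\|\delta_B\|_\infty\le C\Delta$. Let $\tilde\theta$ be the result of substituting the $\tilde\varphi_B$ in (8) and (4). Since $\nu$ is a probability measure, expanding the products gives

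$$\theta=\tilde\theta+\sum_{B\in\mathcal B}\Lambda_B(\delta_B)+O(\Delta^2),\tag{12}$$

where

$$\Lambda_B(\varphi)=\sum_{\mathcal P\ni B}c_{\mathcal P}\int f\varphi\prod_{B'\in\mathcal P\setminus\{B\}}\tilde\varphi_{B'}\,d\nu .$$

By (5), $|\Lambda_B(\varphi)|\le C\omega(\|\varphi\|_{C^s}+\|\varphi\|_2/t)$ on $\mathcal E(B)$. Give $\mathcal E(B)\times L^2([0,1]^{T^+})$ the norm $\|\varphi\|_{C^s}+\|\psi\|_2/t$. Regard $\Lambda_B$ as a functional on the subspace of pairs $(\varphi,\varphi)$, and extend it by the Hahn–Banach theorem. The second component of the extension is represented by a function $g_B$ with

$$\|g_B\|_2\le C\omega/t,\qquad|\Lambda_B(\varphi)-\langle g_B,\varphi\rangle|\le C\omega\|\varphi\|_{C^s}\quad\text{for }\varphi\in\mathcal E(B).$$

Let $\psi_B=\Psi_B'(\tilde p_T)^*g_B$, where $*$ denotes the adjoint. Then $\|\psi_B\|_2\le C\omega/t$, and by (10),

$$\Lambda_B(\delta_B)=\langle\psi_B,p_T-\tilde p_T\rangle+O(\omega+\Delta^2\omega/t).\tag{13}$$

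The function $\psi_B$ is determined by the pilot and the plan. Let $\bar\psi_B$ be its average over the second half of the sample, and define

$$\hat\theta=\tilde\theta+\sum_{B\in\mathcal B}\big(\bar\psi_B-\langle\psi_B,\tilde p_T\rangle\big).$$

The average $\bar\psi_B$ has conditional mean $\langle\psi_B,p_T\rangle$ and conditional variance at most $C\|\psi_B\|_2^2/n\le C\omega^2$. By (12) and (13),

$$E|\hat\theta-\theta|\le C\omega+C(1+\omega/t)\,E\Delta^2 .$$

By (11) and (6), this is at most $C\omega$. □

In the models used for the lower bound, the actions are independent, uniform and unconfounded. The lower bound therefore also holds for data from a randomized trial.

**Corollary 1** *Under Assumptions 1 and 2, restricting $\mathcal M$ to the models in which all actions are independently and uniformly randomized reduces the minimax error by at most a constant factor, uniformly over plans.*

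## 5 Deterministic Plans

Call a plan *analytic* if each action is a deterministic function of its inputs that is real-analytic on a neighborhood of the unit cube. By substitution, each action is then an analytic function $x_i=\gamma_i(z)$ of the covariates alone. We use this *reduced form*, and take $C_i$ to be the set of covariates on which $\gamma_i$ actually depends. The substitution preserves acyclicity, $\nu$ and $\theta$. From now on $G_\sigma$ and $W$ refer to the reduced form, and constants may depend on the plan.

For a c-component $D$ of $W$, define

$$A_D=X\cap D^+,\qquad O_D=(W\cap Z)\setminus D^+,\qquad J_D(z)=\frac{\partial\gamma_{A_D}}{\partial z_{O_D}}.$$

Thus $A_D$ contains the actions that enter $D$, and $O_D$ the relevant covariates that are neither members nor parents of $D$. From the point of view of $D$, the covariates in $O_D$ randomize the actions, and $\operatorname{rank}J_D$ counts the directions in which they do so. Put

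$$d_-=\max_D\big(|A_D|-\max_z\operatorname{rank}J_D(z)\big),\qquad d_+=\max_D\big(|A_D|-\min_z\operatorname{rank}J_D(z)\big),$$

where $z$ ranges over the closed cube. An empty matrix has rank zero.

We first show that a local change in any c-component of $W$ can be made to affect the outcome. Let $A=X\cap W^+$. The rules $\gamma_A$ read only covariates in $W$, and below $z$ denotes the vector of these covariates.

Let $S$ be the set of covariates in $W$ that have no child in $W$. Each $j\in S$ is read by some action in $A$, so $\partial_j\gamma_A\not\equiv0$. Call an interior point $z^\circ$ *good* if $\partial_j\gamma_A(z^\circ)\ne0$ for all $j\in S$. By analyticity, the good points form a dense open set.

**Lemma 3** *Let $z^\circ$ be good, and let $v^\circ=(z^\circ,\gamma_A(z^\circ))$. For every small $\varepsilon>0$ there are infinitely differentiable $\varphi_D\in\mathcal E(D)$, one for each c-component $D$ of $W$, such that*

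$$\int f\prod_D\varphi_D\,d\nu\ne0,$$

*and $\varphi_D$ vanishes unless $|v_j-v_j^\circ|<\varepsilon$ for all $j\in D^+\setminus\{Y\}$.*

*Proof:* Choose $\xi\in\mathbb R^A$ with $\xi\cdot\partial_j\gamma_A(z^\circ)\ne0$ for all $j\in S$. Let $H=\exp(\lambda\,\xi\cdot\gamma_A)$ and $\partial_S=\prod_{j\in S}\partial_j$. At $z^\circ$, the ratio $\partial_SH/H$ is a polynomial in $\lambda$ with leading coefficient $\prod_{j\in S}\xi\cdot\partial_j\gamma_A(z^\circ)\ne0$. Fix $\lambda$ so that $\partial_SH(z^\circ)\ne0$.

We define a function $\alpha_j(v_j)$ for each $j\in W^+$. The function $\alpha_Y$ was chosen before (6). For an action, let $\alpha_j=\exp(\lambda\xi_jx_j)$. For a covariate outside $S$, let $\alpha_j$ be a smooth probability density supported within $\delta$ of $z^\circ_j$. For $j\in S$, let $\alpha_j$ be the derivative of such a density. Integration by parts gives

$$\int f\prod_{j\in W^+}\alpha_j\,d\nu\ \longrightarrow\ (-1)^{|S|}\,\partial_SH(z^\circ)\int f\alpha_Y\ne0\qquad(\delta\to0).\tag{14}$$

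For $j\ne Y$, choose a smooth $\chi_j(v_j)$ that is supported within $\varepsilon$ of $v_j^\circ$ and equals 1 within $\varepsilon/2$ of it. For covariates require also that $\int\chi_j=0$. Let $\chi_Y=1$.

Assign each $j\in W^+$ to the c-component of one of its children in $W$. If it has no such child, assign it to its own c-component. Set

$$\varphi_D=\prod_{j\in D^+}\chi_j\prod_{j\text{ assigned to }D}\alpha_j .$$

For small $\delta$, all the $\chi_j$ equal 1 wherever $x_A=\gamma_A(z)$ and $\prod_j\alpha_j\ne0$. So $\int f\prod_D\varphi_D\,d\nu$ equals the integral in (14), and is nonzero.

It remains to check a sink $j$ of $D$. If $j$ has a child in $W$, it is assigned to another c-component, and its factor in $\varphi_D$ is $\chi_j$. Otherwise $j\in S\cup\{Y\}$, and its factor is $\chi_j\alpha_j=\alpha_j$. Both factors integrate to zero, so $\varphi_D\in\mathcal E(D)$. □

**Theorem 2** *For an analytic plan, under Assumptions 1 and 2,*

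$$c\,n^{-s/(2s+d_-)}\le R_n(\sigma)\le C\,n^{-s/(2s+d_+)}.$$

*In particular, if every $J_D$ has constant rank, then*

$$R_n(\sigma)\asymp n^{-s/(2s+d)},\qquad d=\max_D\big(|A_D|-\operatorname{rank}J_D\big).$$

*Proof:* By Theorem 1, it suffices to show that $c\,t^{2s/(2s+d_-)}\le\omega_\sigma(t)\le C\,t^{2s/(2s+d_+)}$. For a c-component $D$ of $W$, let

$$\pi_D(z)=(z_{D^+\cap Z},\gamma_{A_D}(z)).$$

This map takes values in the coordinates $D^+\setminus\{Y\}$. Its rank falls short of their number by $|A_D|-\operatorname{rank}J_D(z)$.

*Upper bound.* In Definition 2, the set $B_1$ lies in some c-component $D$ of $W$, and the integral is at most $\|f\|_\infty\int|\varphi_1|\,d\nu$. Let $m=|D^+|$, and partition $[0,1]^{D^+}$ into cubes $K$ of side $h$. Then

$$\nu(K)\le Ch^{m-d_+}.$$

Indeed, near any point of the closed cube, all but at most $d_+$ components of $\pi_D$ form part of a smooth coordinate system. This gives the bound locally, and compactness gives it globally. If $Y\in D$, it contributes an independent uniform coordinate.

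On each cube, $\varphi_1$ is within $Ch^s$ of a polynomial of degree less than $s$. Equivalence of norms on these polynomials gives

$$\sup_K|\varphi_1|\le C\big(h^s+h^{-m/2}\|\varphi_1\|_{L^2(K)}\big).\tag{15}$$

Multiply by $\nu(K)$ and sum. Since $\sum_K\nu(K)^2\le Ch^{m-d_+}$, the Cauchy–Schwarz inequality yields

$$\int|\varphi_1|\,d\nu\le C(h^s+h^{-d_+/2}t).$$

Now take $h\asymp t^{2/(2s+d_+)}$.

*Lower bound.* Write $d=d_-$. If $d=0$, use (6). Otherwise let $D$ attain the maximum that defines $d_-$, and choose a good point $z^\circ$ at which $J_D$ has maximal rank.

Near $z^\circ$, the map $\pi_D$ has constant rank. By the analytic constant rank theorem, there is an analytic submersion $\rho$ from a neighborhood of $\pi_D(z^\circ)$ to $\mathbb R^d$ such that $\rho\circ\pi_D=0$ near $z^\circ$. Apply Lemma 3, taking $\varepsilon$ so small that these two neighborhoods contain the closed $\varepsilon$-boxes about $\pi_D(z^\circ)$ and $z^\circ$.

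Let $\beta$ be a smooth compactly supported function on $\mathbb R^d$ with $\beta(0)=1$, and put

$$\varphi^h=\varphi_D\,\beta(\rho/h),\qquad\varphi^0=\varphi_D\,1[\rho=0],$$

both extended by zero outside the box. Then $\|\varphi^h\|_{C^s}\le Ch^{-s}$. Since $\rho$ is a submersion, also $\|\varphi^h\|_2\le Ch^{d/2}$.

Let $j$ be a sink of $D$. On a segment crossing the box in direction $j$, the analytic map $\rho$ vanishes either identically or at finitely many points. In the first case $I_j\varphi^0=I_j\varphi_D=0$. In the second, $\varphi^0$ is zero almost everywhere on the segment. Hence $I_j\varphi^0=0$ everywhere, and $\Pi_D\varphi^0=\varphi^0$.

As $h\to0$, we have $\varphi^h\to\varphi^0$ pointwise and boundedly. By dominated convergence, $\Pi_D\varphi^h\to\varphi^0$ in the same sense. Therefore

$$\int f\,(\Pi_D\varphi^h)\prod_{D'\ne D}\varphi_{D'}\,d\nu\ \longrightarrow\ \int f\,\varphi^0\prod_{D'\ne D}\varphi_{D'}\,d\nu=\int f\prod_{D'}\varphi_{D'}\,d\nu\ne0 .$$

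The equality holds because the full product vanishes unless $z$ is in the $\varepsilon$-box about $z^\circ$, where $\rho\circ\pi_D=0$.

In Definition 2, take $\varphi_1=c\,h^s\Pi_D\varphi^h$, together with fixed multiples of the other $\varphi_{D'}$. This gives $\omega_\sigma(h^{s+d/2})\ge ch^s$ for all small $h$. Since $\omega_\sigma$ is nondecreasing, the bound follows for all $t\le1$. □

For linear rules, the rank is a graphical quantity. Let $\kappa_D$ be the largest number of vertex-disjoint directed paths in $G_\sigma$ from $O_D$ to $A_D$ that use only arrows into actions. Here $G_\sigma$ is taken before reduction, so actions may read other actions.

**Corollary 2** *Fix the sets $C_i$, and suppose that Assumptions 1 and 2 hold. For almost every choice of affine rules with values in $[0,1]$,*

$$R_n(\sigma)\asymp n^{-s/(2s+d)},\qquad d=\max_D\big(|A_D|-\kappa_D\big).$$

*The integer $d$ is computable in polynomial time. The rate $n^{-1/2}$ is attainable if and only if $\kappa_D=|A_D|$ for every c-component $D$ of $W$.*

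*Proof:* The coefficient of $z_j$ in $\gamma_i$ is the sum of the weights of the paths from $Z_j$ to $X_i$ through actions. It is generically nonzero when such a path exists, so reduction does not change $W$.

Each minor of the constant matrix $J_D$ is the signed sum of the weights of the systems of vertex-disjoint paths that join its columns to its rows [Lindström, 1973]. Distinct systems give distinct monomials, so the generic rank is $\kappa_D$. This number is a maximum flow with unit vertex capacities. Now apply Theorem 2. □

As an example, take Figure 1 of [Tian, 2008]. There $X_1$ and $Z$ share a hidden parent, $X_2\to Z$, and $Y$ has parents $X_1$, $X_2$ and $Z$. The c-components of $W$ are $\{Z\}$ and $\{Y\}$. For $D=\{Y\}$ we have $|A_D|=2$ and $O_D=\emptyset$. Hence for $s>2$, every analytic plan in this diagram has minimax error of order $n^{-s/(2s+2)}$.

Lemmas 1 and 3 also show that Assumption 1 excludes no identifiable analytic plan. This proves the conjecture in [Tian, 2008, Section 4] for such plans.

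**Theorem 3** *An analytic plan in reduced form is identifiable if and only if it satisfies Assumption 1. If it does not, then for every $s>0$ and $L>1$, two models in $\mathcal M$ have the same observed density and different values.*

*Proof:* Sufficiency follows from (4) and (1)–(3). For necessity, let $D$ be a c-component of $W$ with $F=F(D)\ne D$. Since $F$ is connected and strictly contains $D$, it is not a subset of $W$.

Take the functions of Lemma 3, and multiply each by its own scalar. The quantity

$$\int f\varphi_D\prod_{D'\ne D}(1+\varphi_{D'})\,d\nu\tag{16}$$

is a polynomial in these scalars whose top coefficient is nonzero. So we can make (16) nonzero with arbitrarily small scalars. The functions are infinitely differentiable, so Lemma 1 applies with $\max(s,k^2)$ in place of $s$.

For the first model, assign $\varphi_{D'}$ to each c-component $D'$ of $W$, and zero to all other connected sets. Then

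$$Q[V]=Q[W]=\prod_{D'}(1+\varphi_{D'}).$$

For the second model, let $\mathcal J$ be the family of c-components of $W$, other than $D$, that meet $F$. Keep the assignments for $D'\ne D$, and assign zero to $D$. For each $\mathcal I\subseteq\mathcal J$, assign

$$\varphi_D\prod_{D'\in\mathcal I}\varphi_{D'}\qquad\text{to the connected set}\qquad F_{\mathcal I}=F\cup\bigcup_{D'\in\mathcal I}D'.$$

If two of these sets coincide, add their functions.

We check that this function lies in $\mathcal E(F_{\mathcal I})$. A sink $j$ of $F_{\mathcal I}$ cannot lie in $F\setminus D$. It is therefore a sink of one member of $\{D\}\cup\mathcal I$, and it is neither a member nor a parent of any other. Only one factor depends on $v_j$, and that factor integrates to zero.

Any two sets $F_{\mathcal I}$ overlap. Each of them meets every member of $\mathcal J$ and misses every c-component of $W$ outside $\mathcal J\cup\{D\}$. So (7) gives

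$$Q[V]=\prod_{D'\notin\mathcal J\cup\{D\}}(1+\varphi_{D'})\left[\prod_{D'\in\mathcal J}(1+\varphi_{D'})+\varphi_D\sum_{\mathcal I\subseteq\mathcal J}\prod_{D'\in\mathcal I}\varphi_{D'}\right]=\prod_{D'}(1+\varphi_{D'}).$$

The two models thus have the same density, and for small scalars they lie in $\mathcal M$. But no $F_{\mathcal I}$ is contained in $W$, so the second model has $Q[W]=\prod_{D'\ne D}(1+\varphi_{D'})$. By (4), the two values differ by (16). □

## 6 Discussion

The rates below are stated for $s$ satisfying Assumption 2.

### 6.1 Unconditional plans are not always easier

Tian (2008, Section 5.1) observed that unconditional plans are easier to identify than dynamic ones. For estimation there is no such ordering. Reading a covariate may enlarge $W$, which can raise $d$, but it may also raise the ranks, which can lower $d$.

Suppose that there are no hidden variables, that baseline covariates $Z_1,\ldots,Z_K$ affect a later covariate $M$, and that $Y$ has parents $M,X_1,\ldots,X_K$. Every unconditional plan has $d=K$. The plan $X_i=Z_i$ has $d=0$, so it can be evaluated at the rate $n^{-1/2}$, although no patient in the data follows it.

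In the other direction, suppose that $X_i\to Z_i$ for $i=1,\ldots,K$, that $X_0\to Y$, and that $Z_1,\ldots,Z_K,Y$ share a hidden parent. An unconditional plan has $W=\{Y\}$ and $d=1$. Setting $X_0$ to the mean of the $Z_i$, with the other actions fixed, gives $d=K+1$.

### 6.2 Which hidden variables are costly?

Consider a Markov decision process with $Z_i\to X_i$, $(Z_i,X_i)\to Z_{i+1}$ and $Y=Z_{K+1}$, under analytic rules $x_i=\gamma_i(z_i)$. Here $d=1$ for every horizon, and Assumption 2 requires only $s>3/2$. At $s=2$ the error is $n^{-2/5}$, the square root of the mean squared error that Kallus and Uehara (2020) conjectured to be optimal in their smoothness class.

Adding a hidden parent of all the actions leaves $d=1$. Adding instead a hidden parent of all the states makes $W$ a single c-component, and then $d=K$. This second variable confounds no action, yet it makes the rate deteriorate with the horizon.

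### 6.3 What happens outside the hypotheses?

When the rank varies, Theorem 1 still determines the rate, and it can lie strictly between the bounds of Theorem 2. Take $Z\to X\to Y$ and the plan $X=Z^a$, for an integer $a\ge3$. Under $\nu$, the action has density $x^{1/a-1}/a$. Put $t=h^{s+1/2}$. Using (15) for $x\le h$ and the Cauchy–Schwarz inequality for $x>h$ gives $\omega_\sigma(t)\le Ch^{s+1/a}$. A multiple of $h^s\alpha_Y(y)\beta(x/h)$, with $\beta\ge0$, attains this order. Hence

$$R_n\asymp n^{-(s+1/a)/(2s+1)}.$$

Analyticity cannot be weakened to smoothness in Theorem 3. Take $X\to Y$, links $X\leftrightarrow Z_1\leftrightarrow Z_2\leftrightarrow Y$, and an isolated covariate $Z_0$. A smooth rule can read $Z_1$ for some values of $z_0$ and $Z_2$ for others, without ever reading both. It fails Assumption 1. Its value nevertheless involves only $Q[Z_0]$, $Q[\{Y,Z_1\}]$ and $Q[\{Y,Z_2\}]$, which are identifiable.

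The requirement $s\ge k^2$ is used only in Step 1 of Lemma 1. It is unnecessary for products of functions of one variable, which split into boundedly many atoms. For an unconditional plan we can take $\rho=x_{A_D}-x^\circ_{A_D}$ and a product function $\beta$, and then all the functions in the lower bound have this form. So identifiable unconditional plans have the rate of Theorem 2, with $d=\max_D|A_D|$, in every diagram and for all $s>k/2$.

We have not determined the rates for $s\le k/2$, where higher-order corrections such as those in [Bonvini and Kennedy, 2022] become relevant. For general dynamic plans with $k/2<s<k^2$ outside case (b), we have not matched the upper bound. Our smoothness assumption concerns the observed density, and assuming smooth hidden mechanisms as well may allow faster rates. Finally, the constants depend on $G$, and we make no claim about the computational cost of the estimator.

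## 7 Conclusion

For sufficiently smooth densities, we have determined the minimax error of every plan that meets Tian's criterion, in any causal diagram with hidden confounders. The rate depends on the plan and on the part of the diagram that remains relevant under it, and not on how the actions were confounded in the data. For analytic deterministic plans the criterion is also necessary for identification, and for generic linear plans the optimal exponent is obtained by a flow computation.
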